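# The Linear Probability Model and Average Partial Effects under an Unknown Link: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when the linear probability model (LPM) recovers the average partial effects (APEs) of a binary index model with an unknown monotone link. We assume finite second moments, no perfect prediction, and a nonzero slope on some continuous regressor. When all regressors are continuous, the LPM slopes equal the APEs in every index model compatible with the regression if and only if the fitted values are normal and the regressors have linear means given the fitted values. We also obtain the necessary and sufficient condition when finitely supported regressors and treatment effects are added. Under further conditions on the regressors and the signal strength, the worst-case bias in the average derivatives, capped at one, is bounded above and below by multiples of an observable measure of departure from normality and linearity. The multiples do not depend on the number of regressors. Finally, the worst-case bias of logit is at most twice that of the LPM, and no reverse bound holds.

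## 1. Introduction

A researcher who regresses a binary outcome $y$ on explanatory variables $x$ rarely believes that the response probability is linear. The usual defense of the LPM is that its OLS coefficients approximate the APEs of an index model $G(x\beta)$, whatever the link $G$ may be. This defense is known to be correct for jointly normal regressors (Stoker, 1986; Wooldridge, 2010, Section 15.6), and for saturated regressions and randomized treatments (Angrist and Pischke, 2009). In other settings, empirical papers often cite Horrace and Oaxaca (2006) and report the share of fitted values in the unit interval.

Chen, Martin, and Wooldridge (2023), hereafter CMW, show by simulation that this share is a poor guide. They find that OLS can be badly biased with skewed regressors, and sometimes with symmetric ones, in designs where logit does much better. They observe that a general theory of when the linear projection equals or approximates the APEs is missing. The December 2026 revision of their paper leaves the question open.

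In this paper we develop such a theory. We fix the distribution of $x$ and the OLS coefficients, and ask whether the LPM is right for every index model that could have produced them. This is the link-free guarantee that Stoker's result provides, but we require it only of the regression at hand. The answer depends on the fitted values, through their shape and their relation to the regressors.

Theorem 1 gives a necessary and sufficient condition for designs that combine jointly continuous regressors with finitely supported ones, when all the continuous slopes are among the effects of interest. Theorem 2 treats approximation. Under regularity conditions that involve only $x$ and the OLS coefficients, it determines the worst-case bias in the average derivatives up to constant factors. It also bounds the bias of a single treatment effect from both sides, up to an additive remainder. Theorem 3 is an elementary comparison of the LPM with logit.

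The closest earlier results give sufficient conditions or bounds that involve the unknown $\beta$, or that restrict the whole distribution of $x$. Brillinger (1983), Ruud (1983), and Li and Duan (1989) obtain $\beta$ up to scale when $x$ is normal or $E(x|x\beta)$ is linear. Duan and Li (1991) bound the error in direction by the nonlinearity of $E(x|x\beta)$, and Li (1997) develops related diagnostics. Hall and Li (1993) prove approximate linearity for most directions in high dimension. Erdogdu, Bayati, and Dicker (2016) and Goldstein and Wei (2019) obtain upper bounds by Stein's method. Yitzhaki (1996) and Graham and Pinto (2022) interpret regression slopes as weighted average derivatives.

We also use a familiar consequence of monotonicity, which underlies the estimators of Kalai and Sastry (2009) and Groeneboom and Hendrickx (2018) and has a counterpart in the separation theory of Ross (1978). The sufficiency half of Theorem 1 combines it with Stein's lemma. Our main contributions are the necessity half, including discrete regressors, and the two-sided bounds of Theorem 2.

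Section 2 defines the models compatible with a regression. Sections 3 and 4 treat equality and approximation. Section 5 considers logit, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Index Models Compatible with the Linear Projection

Let $x$ be $1\times K$ with $x_1\equiv1$. We write $L(\cdot|x)$ for linear projection, $\|v\|=(Ev^2)^{1/2}$, and $\Lambda$ for the logistic CDF. "Linear" always allows an intercept. The population fitted value is
$$\hat y=L(y|x)=x\gamma .$$
All population results maintain the following.

**Assumption 1.** $E(x'x)$ is finite and nonsingular, and $E[\max(xb,0)]>E(y\,xb)$ for every $b\ne0$.

The inequality rules out complete and quasi-complete separation. It is the usual condition for the population logit coefficient to exist.

A *link* is a Lipschitz CDF $G$. We write $g$ for its derivative, set to zero where it does not exist. Probit, logit, and the ramp function of Horrace and Oaxaca are links. An index model $p(x)=G(x\beta)$ is *compatible* with the regression if it has the same linear projection as $y$:
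$$E[x'(y-G(x\beta))]=0. \tag{2.1}$$
If the true response probability is an index model, it is compatible. The next lemma uses the convex matching loss of Auer, Herbster, and Warmuth (1996) to show that the regression rules out no link.

**Lemma 1.** *For every link $G$, (2.1) has a solution. The variable $G(x\beta)$ is unique almost surely, and $\beta$ is unique if $G$ is strictly increasing.*

*Proof.* The function $Q(b)=E[\int_0^{xb}G(t)dt-y\,xb]$ is convex. For $b\neq 0$, $Q(tb)/t\to E[\max(xb,0)-y\,xb]>0$ as $t\to\infty$. So $Q$ has a minimizer, which satisfies (2.1). Any two solutions satisfy
$$E[(x\beta-x\tilde\beta)(G(x\beta)-G(x\tilde\beta))]=0.$$
The integrand is nonnegative, which gives both uniqueness claims. ∎

The lemma also applies with $x$ replaced by any linearly independent set of linear combinations of $x$. When $G=\Lambda$, (2.1) is the first-order condition of the logit quasi-maximum likelihood estimator (QMLE). We denote its solution by $\beta_\Lambda$.

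We consider two kinds of effects. The APE of a continuous regressor is $\alpha_j=\beta_jE[g(x\beta)]$. A *contrast* is an effect of the form
$$\tau(p)=E[s(x)p(x)],\qquad E(s)=0,\quad E(s^2)<\infty. \tag{2.2}$$
The leading example is the average treatment effect (ATE) of a binary regressor $w$. There $s=w/\pi-(1-w)/(1-\pi)$, where $\pi$ is the propensity score, and (2.2) requires overlap. The LPM value of a contrast is $\tau(\hat y)$.

## 3. When Does the Linear Projection Deliver the APEs for Every Link?

Partition $x=(1,z,w)$. Here $w$ has finite support and may be absent, and the vector $z$ has a joint density given $w$. Interactions among the discrete regressors may be included in $w$.

**Theorem 1.** *Suppose Assumption 1 holds and $\gamma_z\neq0$. Let $\tau_1,\dots,\tau_J$, $J\ge0$, be contrasts with weights $s_1,\dots,s_J$. The following are equivalent.*

*(a) In every compatible index model $p$, the vector of APEs of $z$ equals $\gamma_z$, and $\tau_j(p)=\tau_j(\hat y)$ for each $j$.*

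*(b) There is a vector $d=wA$ of linear combinations of the discrete regressors, possibly empty, such that*

- *(N) given $d$, $\hat y$ is normal, with a mean linear in $d$ and a constant variance;*
- *(L) $E(x|\hat y,d)$ is linear in $(\hat y,d)$;*
- *(C) $E(s_j|\hat y,d)$ is linear in $(\hat y,d)$ for each $j$.*

*Moreover, (b) follows if (a) is assumed only for links that are finite location-scale mixtures of logistic CDFs.*

The proof is in the Appendix. Condition (b) mentions neither $\beta$ nor $G$. The difficulty in proving necessity is that the relative coefficients on $w$ can change with the link, so there is no single index along which to argue. The vector $d$ collects the directions in which they change.

In two leading cases we can eliminate $d$.

**Corollary 1.** *Maintain the assumptions of Theorem 1.*

*(i) Without discrete regressors, the LPM slopes equal the APEs in every compatible model if and only if $\hat y$ is normal and $E(z|\hat y)$ is linear.*

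*(ii) Let $w$ be a single binary treatment whose ATE satisfies (2.2). The LPM delivers both the APEs of $z$ and the ATE in every compatible model if and only if $z\gamma_z$ is normal and independent of $w$, and $E(z|z\gamma_z,w\gamma_w)$ is linear.*

Only one linear combination of the regressors has to be normal, and symmetry is not needed. For example, let $z_1=v+u$ and $z_2=v-u$, where $v$ is normal and $u$ is an independent lognormal variable, and let $p=\Lambda(z_1+z_2)$. Both regressors are skewed, yet $\hat y$ is linear in $v$ and the conditions in (i) hold.

Condition (N) forces some fitted values outside $[0,1]$. Thus, in the setting of Theorem 1, a regression whose population fitted values all lie in the unit interval is never right for all compatible models. It can still be right for a particular one, such as a ramp whose kinks do not bind.

Part (ii) bears on the first design in CMW, which has a normal regressor and a correlated binary regressor. Independence fails there, so the LPM cannot deliver both effects for every link. Consistent with this, their Table 2 reports an OLS estimate of $-0.477$ for a true ATE of $-0.441$.

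## 4. When Is the Linear Projection Close to the APEs?

We now drop the partition of $x$. Let $\mu=E(y)$, $\rho=\mathrm{sd}(\hat y)$, and $T=(\hat y-\mu)/\rho$. Let $\mathcal W$ be the set of linear combinations of $x$ that have mean zero and variance one and are uncorrelated with $T$. With $f$ the density of $T$ and $m(t)=E(T\,1[T>t])$, define
$$\eta=\sup_t|m(t)-f(t)|,\qquad \nu=\sup_t\sup_{\omega\in\mathcal W}|E(\omega\,1[T>t])|, \tag{4.1}$$
where $\nu=0$ if $\mathcal W$ is empty. Then $\eta=0$ exactly when $T$ is normal, and $\nu=0$ exactly when $E(x|T)$ is linear.

These quantities come from *placebo regressions*. Regress the artificial outcome $1[T>t]$ on $x$, and compare the slopes with its average derivatives, which equal $f(t)$ times the slopes of $T$. The largest discrepancy along the fitted index is $\eta$, and the largest discrepancy orthogonal to it is $\nu$.

**Assumption 2.** For some $M\ge2$:

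(i) $\rho\ge1/M$ and $\|x\beta_\Lambda\|\le M$.

(ii) $E\big(|xa|\,1[\,|T-t|\le|xb|\,]\big)\le M\|xa\|\,\|xb\|$ for all $a,b,t$.

(iii) For each $\omega\in\mathcal W$, $f(t)P(\omega\ge1/M\,|\,T=t)\ge1/M$ for almost all $t$ with $m(t)\ge\rho/4$.

(iv) If $\|xb\|\le1/M$, then $T+xb$ has a continuous density $f_b$, and $\sup_t|f_b(t)-f(t)|\le M\|xb\|$.

Part (i) keeps the regression away from zero signal and from perfect prediction. Part (iii) requires the regressors to vary given the fitted value, over a central range of fitted values. Parts (ii) and (iv) are smoothness conditions, and (ii) implies that $f$ exists. The Appendix derives both from bounded fourth moments and one regressor with a well-behaved conditional density. The other regressors may then be discrete, skewed, or functions of one another. Nothing further is assumed about the link.

We measure a slope vector $a$ by $|a|=\mathrm{sd}(\sum_{j\ge2}x_ja_j)$, which does not depend on units. The worst-case bias in the average derivatives is
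$$\varepsilon=\sup_{\text{compatible }p}\big|(\gamma_j-\alpha_j)_{j\ge2}\big| .$$
In this definition $\alpha_j=\beta_jE[g(x\beta)]$ for every regressor, including any discrete ones.

Discrete changes are treated as contrasts. For a contrast $\tau$, put
$$e=L(s|x)-s,\qquad B_\tau(t)=E(e\,1[T>t]),\qquad \varepsilon_\tau=\sup_{\text{compatible }p}|\tau(\hat y)-\tau(p)|.$$
The function $B_\tau(t)$ is the LPM effect on the placebo outcome minus the actual effect on it. For an ATE, both terms can be computed without a propensity score.

Let $\varepsilon_\tau^\circ$ be the supremum of $|\int B_\tau\,dQ|$ over probability measures $Q$ on $[-\infty,\infty]$ such that
$$\int P(T>t)\,dQ(t)=\mu,\qquad \int m(t)\,dQ(t)=\rho. \tag{4.2}$$
Computing it is a linear programming problem over distributions on the line, whatever the value of $K$.

**Theorem 2.** *There is a constant $C$, depending only on $M$, with the following properties.*

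*(a) Under Assumptions 1 and 2,*
$$C^{-1}(\eta+\nu)\le\min(\varepsilon,1)\le C(\eta+\nu).$$

*(b) Suppose Assumptions 1 and 2(i)–(iii) hold, and $|e|\le\bar e\,(1+|xa|)$ for a constant $\bar e$ and some $a$ with $\|xa\|\le1$. Let $D_\tau=\sup_t|B_\tau(t)|$. Then $\varepsilon_\tau^\circ\le D_\tau$ and*
$$C^{-1}D_\tau-\bar e\,\nu\ \le\ \varepsilon_\tau\ \le\ \varepsilon_\tau^\circ+C\,\bar e\,\nu .$$

The proof is in the Appendix. By part (a), along any sequence of designs with $M$ fixed, the worst-case bias vanishes if and only if $\eta+\nu$ vanishes, and it does so at the same rate. The number of regressors may grow, and the links may be arbitrarily steep or have flat parts. A supremum over all links and directions is thereby reduced to a supremum over one threshold.

In part (b), a finite $\bar e$ exists whenever $s$ is bounded. The remainder $\bar e\nu$ is zero if the regressors have linear means given the fitted value. It can also be taken to be zero if $s$ is linear in $x$, as it is for a randomized treatment.

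## 5. The Logit QMLE and the LPM

The logit fit is itself a compatible model. We can therefore apply a standard argument from optimal recovery (Micchelli and Rivlin, 1977).

**Theorem 3.** *(a) Suppose Assumption 1 holds, let $\tau$ be any APE or contrast, and put $p_\Lambda=\Lambda(x\beta_\Lambda)$. For any value $\tilde\tau$, and in particular the LPM value,*
$$\sup_{\text{compatible }p}|\tau(p_\Lambda)-\tau(p)|\le2\sup_{\text{compatible }p}|\tilde\tau-\tau(p)| .$$

*(b) Fix regressors $x_1,\dots,x_N$ of full column rank and counterfactual values $x_i^1,x_i^0$. Let $\tau(p)=N^{-1}\sum_i[p(x_i^1)-p(x_i^0)]$, and let the $y_i$ be independent Bernoulli$(p(x_i))$. The maximal root mean squared error of the logit estimate of $\tau$ over all index models is at most twice that of the LPM estimate. Under separation, the logit estimate may be any limit point along a sequence that maximizes the likelihood.*

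*(c) The worst-case bias of the LPM is not bounded by any fixed multiple of that of logit, even with a single symmetric regressor.*

*Proof.* For (a), use $|\tau(p_\Lambda)-\tau(p)|\le|\tau(p_\Lambda)-\tilde\tau|+|\tilde\tau-\tau(p)|$ and the compatibility of $p_\Lambda$.

For (b), write the LPM estimate as $\sum_ia_iy_i$, with $a_i$ linear in $x_i$. Let $\bar B=\sup_p|\sum_ia_ip(x_i)-\tau(p)|$ be its maximal bias, which is at most its maximal root mean squared error. The logit log-likelihood is bounded above and has a Lipschitz gradient, so its score tends to zero along any maximizing sequence $p_n$. Hence $\sum_ia_i[y_i-p_n(x_i)]\to0$. The two estimates therefore differ by at most $\bar B$ in every sample, and Minkowski's inequality gives the claim.

For (c), let $z$ be uniform on $(-1,1)$, and let the true response probability be a ramp rising from 0 at $-h$ to 1 at $h$, where $0<h<1$. Any increasing model $p=H(z)$ has OLS slope and APE
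$$\gamma_z=\tfrac34\int_{-1}^1(1-t^2)\,dH(t),\qquad \alpha=\tfrac12\int_{-1}^1dH(t).$$
The ramp gives $\gamma_z=(3-h^2)/4>0$. Every compatible model is then increasing and has $2\gamma_z/3\le\alpha\le1/2$, that is, $\alpha\in[\tfrac12-\tfrac{h^2}{6},\tfrac12]$. So the bias of logit is at most $h^2/6$, while the bias of the LPM is at least $(1-h^2)/4$ for every link. Let $h\to0$. ∎

At $h=1/2$, the last example has an OLS slope equal to $1.375$ times the true APE. Table 8 of CMW uses this design with an added binary regressor, and its estimates give a ratio of $1.36$.

Part (a) implies that logit is right for every compatible model whenever the LPM is. The argument does not extend to probit QMLE or to nonlinear least squares for the ramp model, whose first-order conditions differ from (2.1). Indeed, Li, Poskitt, Windmeijer, and Zhao (2022) show that with a single normal regressor logit QMLE recovers the APE and probit QMLE need not.

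## 6. Implications for Applied Work

The fitted values do reveal whether the LPM can be trusted without knowledge of the link. The relevant checks are whether they look normal and whether the regressors are linear in them, conditioning on discrete regressors as in Theorem 1. The placebo regressions of Section 4 express departures from normality and linearity in units of bias.

Reporting logit APEs beside OLS also has a precise justification. In the population, the gap between the two is a lower bound on the worst-case bias of the LPM. Using logit can at most double the worst-case bias, and it can reduce it by an arbitrarily large factor.

The results have limits. Theorem 1 concerns all continuous slopes jointly. It does not cover quadratics or interactions in the continuous regressors, although in a model fully interacted with group indicators it applies to each group's own APEs. Theorem 2(b) is informative only when $\bar e\nu$ is small. We have not evaluated the constant in Theorem 2 numerically or derived critical values for sample versions of (4.1).

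## Appendix

### Proof of Theorem 1

We need a lemma of Kolchin–Ostrowski type (Kolchin, 1968), which we prove directly.

**Lemma 2.** *Let $\phi_1,\dots,\phi_n$ and $\kappa_1,\dots,\kappa_q$ be real analytic functions on an open interval, with $\phi_k-\phi_l$ nonconstant for $k\ne l$. Let $\mathbb F$ be the field of meromorphic functions generated over $\mathbb C$ by these functions and all their derivatives. For all but countably many real $\xi$, the functions $e^{i\xi\phi_1},\dots,e^{i\xi\phi_n}$ are linearly independent over $\mathbb F$.*

*Proof.* Fix $\phi=\phi_k-\phi_l$ with $k\neq l$. Its range contains an interval, so the functions $e^{i\xi\phi}$ with distinct $\xi$ are linearly independent over $\mathbb C$. Those with rationally independent $\xi$ are therefore algebraically independent over $\mathbb C$. An uncountable set of reals contains an uncountable rationally independent subset, whereas $\mathbb F$ has countable transcendence degree. Hence $e^{i\xi\phi}\in\mathbb F$ for only countably many $\xi$. Exclude these values for every pair $k\neq l$.

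For any other $\xi$, suppose there is a linear relation over $\mathbb F$, and take a shortest one. After relabeling and dividing, it reads
$$1+\sum_{k\ge2}a_ke^{i\xi(\phi_k-\phi_1)}=0,\qquad a_k\in\mathbb F,\quad a_2\ne0.$$
Differentiating gives a shorter relation over $\mathbb F$, whose coefficients must all vanish. So $a_2e^{i\xi(\phi_2-\phi_1)}$ is a nonzero constant, and $e^{i\xi(\phi_2-\phi_1)}\in\mathbb F$. This is a contradiction. ∎

**(b) implies (a).** We may take $A$ to have full column rank, so that $x^\circ=(1,\hat y,d)$ has linearly independent components. Given a link $G$, Lemma 1 provides $p^\circ=G(x^\circ b)$ with $E[x^{\circ\prime}(y-p^\circ)]=0$.

Let $W=x-L(x|x^\circ)$. By (L), $E(Wp^\circ)=0$. Also $E(Wy)=E(W\hat y)=0$. Thus $p^\circ$ is compatible, and every compatible model with link $G$ equals $p^\circ$ almost surely. Its derivatives in $z$ also equal those of $p^\circ$ almost surely, because $z$ has a conditional density and two Lipschitz functions have the same gradient at almost every point where they agree.

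Let $\sigma$ be the coefficient on $\hat y$ in $x^\circ b$, and let $R=\hat y-E(\hat y|d)$. By (N), $R$ is linear in $x^\circ$, normal, and independent of $d$. It is nondegenerate because $\gamma_z\ne0$. Stein's lemma gives
$$E(R^2)\,\sigma E[g(x^\circ b)]=E(Rp^\circ)=E(R\hat y)=E(R^2).$$
The APEs of $z$ are therefore $\gamma_z\,\sigma E[g(x^\circ b)]=\gamma_z$. Finally, (C) gives $E[s_j(p^\circ-\hat y)]=E[E(s_j|x^\circ)(p^\circ-\hat y)]=0$.

**(a) implies (b).** Let $\mathcal M$ be the class of finite location-scale mixtures of logistic CDFs. For $G\in\mathcal M$ the compatible $\beta$ is unique, and (a) gives $\beta_zE[g(x\beta)]=\gamma_z$. So
$$x\beta=a+\sigma\,(z\gamma_z+w\delta(G)),\qquad \sigma>0 .$$
Let the columns of $A$ be a basis for the span of $\{\delta(G)-\delta(\Lambda):G\in\mathcal M\}$. Put $d=wA$ and $V=z\gamma_z+w\delta(\Lambda)$, and now let $x^\circ=(1,V,d)$. Each of these compatible indices has the form
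$$x^\circ b(G)=a+\sigma\,(V+d\lambda(G)).$$
Here $\lambda(\Lambda)=0$, and the vectors $\lambda(G)$ span $\mathbb R^{\dim d}$. By Lemma 1, $b(G)$ is the unique solution of
$$E[x^{\circ\prime}(G(x^\circ b)-y)]=0. \tag{A.1}$$
Let $d_1,\dots,d_n$ be the support points of $d$, with $n=1$ if $d$ is empty.

*Step 1: An analytic path of links.* The function $\Lambda$ is holomorphic and bounded on the region $|\mathrm{Im}\,\zeta|\le1+|\mathrm{Re}\,\zeta|$. So are its derivatives, which are polynomials in $\Lambda$. Because $d$ is bounded and $\sigma>0$, the argument of each logistic component of $G(x^\circ b)$ stays in this region for complex $b$ near $b(G)$, uniformly in $x$.

For finitely many fixed components, the left side of (A.1) is thus analytic in $b$ and in the mixture weights. Its Jacobian in $b$, $\Gamma=E[g(x^\circ b)x^{\circ\prime}x^\circ]$, is positive definite. By the implicit function theorem and uniqueness, $b(G)$ is analytic in the weights, up to the boundary of the simplex.

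Choose finitely many links in $\mathcal M$ whose vectors $\lambda(G)$ span $\mathbb R^{\dim d}$. On the simplex of their mixtures, each function $(d_k-d_l)\lambda(G)$ with $k\ne l$ is analytic and not identically zero. Some mixture $G_1$ therefore makes all of them nonzero. Put
$$G_r=(1-r)\Lambda+rG_1,\qquad \phi_k(r)=d_k\lambda(G_r).$$
The $\phi_k$ are analytic, and their pairwise differences are nonconstant on $(0,1)$.

*Step 2: Perturbing the link.* Let $\ell$ be one of the following linear functionals of a function $q(V,d)$:

- $\ell(q)=E(sq)$, where $s$ is a coordinate of $x$ or one of the $s_j$;
- $\ell(q)=E(\partial q/\partial V)$.

By compatibility and (a), $\ell(G(x^\circ b(G)))$ is the same for all $G\in\mathcal M$. For the derivative functional, its value is one.

Fix $G\in\mathcal M$, and put $S=x^\circ b(G)$ and $h=\Lambda(\cdot-t)-G$. Along the path $G+\theta h$, $\theta\ge0$, the derivative of $b$ at $\theta=0$ is $-\Gamma^{-1}E[x^{\circ\prime}h(S)]$. Since the value of $\ell$ is constant along the path,
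$$\ell(h(S))=E[x^\circ\kappa\;h(S)],\qquad \kappa=\Gamma^{-1}\ell\big(g(S)x^{\circ\prime}\big).$$
The vector $\kappa$ does not depend on $t$. Differentiating in $t$ gives $\ell(\Lambda'(S-t))=E[x^\circ\kappa\,\Lambda'(S-t)]$. Multiply by $e^{i\xi t}$ and integrate over $t$. The logistic characteristic function has no zeros, so
$$\ell(e^{i\xi S})=E[x^\circ\kappa\,e^{i\xi S}]\qquad\text{for all real }\xi. \tag{A.2}$$

*Step 3: Separating the values of $d$.* Apply (A.2) with $G=G_r$. The vector $\kappa(r)$ is analytic by the argument of Step 1. Rescaling $\xi$, removing the intercept of $S$, and writing $1_k=1[d=d_k]$, we obtain
$$\sum_{k=1}^ne^{i\xi\phi_k(r)}\Big\{\ell(e^{i\xi V}1_k)-E(x^\circ e^{i\xi V}1_k)\,\kappa(r)\Big\}=0$$
for all real $\xi$ and all $r\in(0,1)$.

For fixed $\xi$, each term in braces is a function of $r$ in the field of Lemma 2. So each vanishes identically for all but countably many $\xi$, and then for all $\xi$ by continuity. With $\kappa=\kappa(1/2)$,
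$$\ell(e^{i\xi V}1_k)=E(x^\circ\kappa\,e^{i\xi V}1_k)\qquad\text{for all }\xi\text{ and }k. \tag{A.3}$$

*Step 4: The three conditions.* For $\ell(q)=E(sq)$, (A.3) and uniqueness of Fourier transforms give $E(s|V,d)=x^\circ\kappa$. Hence $E(x|V,d)$ and each $E(s_j|V,d)$ are linear.

For the derivative functional, write $\kappa=(\kappa_0,\kappa_V,\kappa_d')'$ and $\varphi_k(\xi)=E(e^{i\xi V}|d=d_k)$. Then (A.3) becomes
$$i\xi\varphi_k=(\kappa_0+d_k\kappa_d)\varphi_k-i\kappa_V\varphi_k' .$$
Since $\varphi_k\neq0$ near zero, $\kappa_V\ne0$. Solving,
$$\varphi_k(\xi)=\exp\big\{-\xi^2/(2\kappa_V)-i\xi(\kappa_0+d_k\kappa_d)/\kappa_V\big\}.$$
Boundedness forces $\kappa_V>0$. Thus $V$ given $d$ is normal, with a linear mean and constant variance.

Finally, $W=x-L(x|x^\circ)$ satisfies $E(W|V,d)=0$, so $E(W\hat y)=E[W\Lambda(x\beta_\Lambda)]=0$. Hence $\hat y$ is linear in $(V,d)$. Comparing coefficients on $z$ shows that its coefficient on $V$ is one. We may therefore replace $V$ by $\hat y$, which gives (N), (L), and (C). ∎

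### Proof of Corollary 1

Part (i) is the case with no $w$ and $J=0$. For (ii), write $V=z\gamma_z$. The only possibilities in Theorem 1(b) are $d=w$ and $d$ empty.

Suppose $d=w$. By (N), $V$ given $w$ is normal with a common variance. So $\pi(V)=P(w=1|V)=\Lambda(a+bV)$, where $b=0$ exactly when $V$ and $w$ are independent. Since $E[s\,q(V,w)]=E[q(V,1)-q(V,0)]$ for bounded $q$,
$$E(s|V,w)=\frac{w}{\pi(V)}-\frac{1-w}{1-\pi(V)} .$$
This is linear if and only if $b=0$. Then $V$ is normal and independent of $w$. Condition (L) gives the stated linearity, after averaging over $w$ if $\gamma_w=0$.

Suppose $d$ is empty. Then $\hat y$ is normal, and $E(w|\hat y)$ is linear and bounded, hence constant. So $w$ is independent of $\hat y$, and
$$E(se^{i\xi\hat y})/E(e^{i\xi\hat y})=(e^{i\xi\gamma_w}-1)\,E(e^{-i\xi\gamma_ww}).$$
By (C) and normality, the left side is affine in $\xi$. The right side is bounded and has derivative $i\gamma_w$ at zero. Hence $\gamma_w=0$, and the stated conditions follow.

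Conversely, the stated conditions give (N), (L), and (C), with $d=w$ if $\gamma_w\ne0$ and with $d$ empty otherwise. In the latter case $E(s|\hat y)=0$. ∎

### Proof of Theorem 2

Below, $c$ and $C$ are positive constants that depend only on $M$, and "small" means below such a constant. The letter $H$ denotes a nondecreasing Lipschitz function into $[0,1]$, so that
$$H(v)=H(-\infty)+\int1[v>t]\,dH(t).$$
The *moments* of a variable $q$ are $(Eq,E(Tq))$. Every compatible model has moments $(\mu,\rho)$.

We prove both parts together. In part (a), let $\mathcal B(q)$ be the vector of projection slopes of $q$ minus its average derivatives, and set $\bar e=1$. In part (b), let $\mathcal B(q)=E(eq)$, and drop the subscript $\tau$. In both parts, $\mathcal B(p)$ is the bias of the LPM when $p$ is compatible, and
$$\mathcal B(H(T))=\int B(t)\,dH(t),$$
where $B(t)$ is the discrepancy in the placebo regression at threshold $t$. The function $B$ is continuous and vanishes at $\pm\infty$. Moreover $D=\sup_t|B(t)|\le C\bar e$. In part (a), $\max(\eta,\nu)\le D\le\eta+\nu$. In both parts, define $\varepsilon^\circ$ from $B$ by (4.2). Clearly $\varepsilon^\circ\le D$.

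By Assumption 2(ii), $f\le M$, the function $m$ is $M$-Lipschitz, and
$$E\big(|xa|\,|H(T+xb)-H(T)|\big)\le M\|xa\|\,\|xb\|. \tag{A.4}$$
It follows that
$$|\mathcal B(H(T+xb))-\mathcal B(H(T))|\le C\bar e\,\|xb\|\qquad\text{if }\|xb\|\le1/M. \tag{A.5}$$
In part (b), this is immediate from (A.4). In part (a), (A.4) controls the projection slopes. Assumption 2(iv) controls the average derivatives, which are the slopes of $T+xb$ times $\int f_b\,dH$.

A compatible model $p=G(x\beta)$ has variance at least $\rho^2$. By monotonicity,
$$0<\mathrm{Cov}(x\beta,p)=\rho\,\mathrm{Cov}(x\beta,T).$$
Hence $x\beta=a+\sigma(T+U)$, where $\sigma>0$ and $U$ is zero or a multiple of an element of $\mathcal W$. Let $\bar u$ be the supremum of $\|U\|$ over compatible models.

*Step 1: If $\nu$ is small, then $\bar u\le C\nu$.* Write a compatible model as $p=H(T+U)$, and suppose $u=\|U\|>0$. Put $\omega=U/u$ and $q=H(T)$. We have $E(\omega p)=E(\omega\hat y)=0$ and $\omega(p-q)\ge0$. Therefore
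$$E(|\omega|\,|p-q|)=-E(\omega q)\le\nu. \tag{A.6}$$

Let $I=\{t:m(t)\ge\rho/2\}$ and $h_0=\rho/(4M)$. Then $0\in I$, because $m(0)\ge E(Ty)=\rho$. Since $m$ is $M$-Lipschitz, Assumption 2(iii) applies within distance $h_0$ of $I$. In particular, $E|\omega|\ge c$.

We first show that $u\le C$. Represent $S=T+U$ and $p=H(S)$ as nondecreasing functions of one uniform variable, and split its range in half. The covariances within the halves are nonnegative. The covariance between the halves is the product of the mean absolute deviations from the medians. So
$$\rho=\mathrm{Cov}(S,p)\ge E|S-\mathrm{med}\,S|\cdot E|p-\mathrm{med}\,p| .$$
The last factor is at least $\mathrm{Var}(p)\ge\rho^2$. Since $E(S)=0$, we get $E|S|\le2E|S-\mathrm{med}\,S|\le2/\rho$. Hence $uE|\omega|\le1+2/\rho$, and $u\le C$.

Next, split according to whether $|\omega|>r$. By (A.6) and Assumption 2(ii), $E|p-q|\le\nu/r+Mur$ for every $r>0$. So $E|p-q|\le C\sqrt\nu$. For small $\nu$,
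$$\int m\,dH=E(Tq)\ge\rho-(E|p-q|)^{1/2}\ge3\rho/4 .$$
As $m\le1/2$, the measure $dH$ gives $I$ a mass of at least $\rho/2$.

Finally, let $t\in I$ and $h=\min(u/M,h_0)$. If $t-h<T\le t$ and $\omega\ge1/M$, then $T\le t<T+U$. By Assumption 2(iii), this event has probability at least $h/M$. Integrating over $t\in I$ and using (A.6),
$$\nu\ge\frac\rho2\cdot\frac1M\cdot\frac hM .$$
For small $\nu$, this forces $h=u/M$ and $u\le C\nu$.

*Step 2: If $\bar u$ is small, all moments near $(\mu,\rho)$ are attainable.* For $\zeta=\zeta_0+\zeta_1T$ and $|a|,|\sigma|\le C$,
$$E\big[\zeta\{\Lambda(a+\sigma T+\zeta)-\Lambda(a+\sigma T)\}\big]\ge c\min(\|\zeta\|,\|\zeta\|^2). \tag{A.7}$$
Indeed, the integrand is nonnegative, and with probability at least $1/2$ we have both $|T|\le2$ and $|\zeta|\ge\|\zeta\|/(20M)$. When $|\zeta_0|\ge4|\zeta_1|$, this follows from Chebyshev's inequality. Otherwise it follows from Chebyshev's inequality and $P(|\zeta|\le|\zeta_1|/(4M))\le1/4$.

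Write $x\beta_\Lambda=a_0+\sigma_0(T+U_0)$. By Assumption 2(i), $|a_0|,\sigma_0\le M$. Also $\rho\le\mathrm{sd}(x\beta_\Lambda)/4$, so $\sigma_0\ge1/M$. By (A.4), the moments of $q_0=\Lambda(a_0+\sigma_0T)$ are within $C\bar u$ of $(\mu,\rho)$.

Let $q_1=\Lambda(a_1+2\sigma_0T)$, with $a_1$ chosen so that $E(q_1)=\mu$. Since $\mu(1-\mu)\ge\rho^2$, Chebyshev's inequality gives $|a_1|\le C$. Apply (A.7) with $\zeta=a_1-a_0+\sigma_0T$ to get
$$(a_1-a_0)E(q_1-q_0)+\sigma_0E[T(q_1-q_0)]\ge c.$$
For small $\bar u$, it follows that $E(Tq_1)\ge\rho+c$. The moments of convex combinations of $0$, $1$, and $q_1$ therefore fill a triangle that contains a disc of radius $c$ around $(\mu,\rho)$.

*Step 3: If $\bar u$ is small, then $\varepsilon\le\varepsilon^\circ+C\bar e\bar u$.* Let $p=H(T+U)$ be compatible, and let $q=H(T)$. By (A.4) and (A.5), the moments of $q$ are within $C\bar u$ of $(\mu,\rho)$, and $|\mathcal B(p)-\mathcal B(q)|\le C\bar e\bar u$.

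By Step 2, we can restore the moments exactly by mixing $q$ with a convex combination of $0$, $1$, and $q_1$, giving the latter a weight of at most $C\bar u$. The mixture corresponds to a measure satisfying (4.2). Mixing changes $\mathcal B$ by at most $CD\bar u\le C\bar e\bar u$.

*Step 4: If $\bar u$ is small, then $D\le C(\varepsilon+\bar e\bar u)$.* Fix $t$, and let $\theta$ be either zero or a small constant. By Step 2, there are weights $\pi_0,\pi_1,\pi_2\ge0$ that sum to $1-\theta$ and such that $\pi_1+\pi_2q_1+\theta\,1[T>t]$ has moments $(\mu,\rho)$. The second moment equation gives $\pi_2\ge c$. Define the links
$$H_n(v)=\pi_0\Lambda(v-n)+\pi_1\Lambda(v+n)+\pi_2\Lambda(a_1+2\sigma_0v)+\theta\Lambda(n(v-t)).$$
As $n\to\infty$, the moments of $H_n(T)$ tend to $(\mu,\rho)$, and
$$\mathcal B(H_n(T))\to\pi_2\mathcal B(q_1)+\theta B(t).$$

By Lemma 1, there is a compatible model $H_n(a+\sigma(T+U))$, and $\|U\|\le\bar u$. Apply (A.4) and (A.5) to the function $H_n(a+\sigma\,\cdot)$. They show that the moments of $H_n(a+\sigma T)$ are within $C\bar u$ of $(\mu,\rho)$, and that
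$$|\mathcal B(H_n(a+\sigma T))|\le\varepsilon+C\bar e\bar u.$$

Put $\zeta=a+(\sigma-1)T$. Every component of $H_n$ is nondecreasing, and (A.7) applies to the third. Hence
$$c\min(\|\zeta\|,\|\zeta\|^2)\le E\big[\zeta\{H_n(T+\zeta)-H_n(T)\}\big]\le\|\zeta\|\,(C\bar u+o(1)).$$
So $\|\zeta\|\le C\bar u+o(1)$. Applying (A.5) once more and letting $n\to\infty$,
$$|\pi_2\mathcal B(q_1)+\theta B(t)|\le\varepsilon+C\bar e\bar u .$$
Taking $\theta=0$ gives $|\mathcal B(q_1)|\le C(\varepsilon+\bar e\bar u)$. Taking $\theta>0$ then gives the same bound for $|B(t)|$, uniformly in $t$.

*Step 5: Conclusion.* For part (b), combine Steps 1, 3, and 4 when $\nu$ is small. Otherwise $\varepsilon$ and $D$ are both at most $E|e|\le2\bar e\le C\bar e\nu$, and the claims hold trivially.

For the upper bound in part (a), Steps 1 and 3 give $\varepsilon\le D+C\nu\le C(\eta+\nu)$ when $\nu$ is small. Otherwise $1\le C\nu$.

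For the lower bound in part (a), the average derivatives of a compatible model are $k$ times the slopes of $T+U$, for some $k\ge0$. Its squared bias is then
$$(\rho-k)^2+k^2\|U\|^2 .$$
If $\varepsilon\le\rho/2$, it follows that $k\ge\rho/2$ and $\bar u\le2M\varepsilon$. For small $\varepsilon$, Step 4 gives $\eta+\nu\le2D\le C\varepsilon$. Otherwise $\eta+\nu\le C\min(\varepsilon,1)$, because $\eta+\nu$ is bounded. ∎

### A sufficient condition for Assumptions 2(ii) and 2(iv)

Suppose, possibly after a linear recombination of the regressors, that $\gamma_2\ne0$ and that $T$ has a continuously differentiable density $f(t|Y)$ given $Y=(x_3,\dots,x_K)$. Put
$$F(Y)=\sup_t\,(1+t^2)\big(f(t|Y)+|f'(t|Y)|\big).$$
Suppose also that $E[F(Y)^2]\le M'$ and $E(xa)^4\le M'\|xa\|^4$ for all $a$. Then (ii) and (iv) hold, with $M$ depending only on $M'$.

To see this, write $xb=kT+U(Y)$ and $xa=\tilde kT+\tilde U(Y)$, and let $C$ depend only on $M'$. Since $\mathrm{Var}(T|Y)\ge1/(12F^2)$, both $|k|$ and $(EU^4)^{1/4}$ are at most $C\|xb\|$, and similarly for $xa$.

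It suffices to treat small $\|xb\|$, so that $|k|\le1/2$. Given $Y$, the event in (ii) confines $T$ to an interval. Its length is at most $C(|k||v|+|U|)$ for every $v$ in the interval. The expectation in (ii) is thus at most
$$C\,E\big[F\,(|\tilde k|+|\tilde U|)(|k|+|U|)\big],$$
and Hölder's inequality gives (ii).

For (iv), $f_b(t)=E[f((t-U)/(1+k)\,|\,Y)]/(1+k)$. By the mean value theorem, this differs from $f(t)$ by at most $C\,E[F\,(|k|+|U|)]\le C\|xb\|$. ∎
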